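# A Short Proof of the Asymptotic Equivalence of Nonparametric Regression and White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalence theorem of Brown and Low (1996) is proved from one elementary lemma, under its original hypotheses. These are Gaussian errors with known log-Lipschitz standard deviation, a design at the quantiles of an almost everywhere positive density on a compact interval, and uniformly bounded regression functions within $o(n^{-1/2})$ of their step interpolants, uniformly and in the $L^2$ norm of that density. The lemma completes finitely many normal observations to a white noise. Applied to $n$ observations, it gives the map between the two problems. Applied to one observation, it bounds the error of that map. The argument is constructive and uses no Girsanov formula, sufficiency or Hellinger distance.

*Key words and phrases.* Le Cam distance, randomization, Gaussian shift, heteroscedastic regression.

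**Introduction.** This paper gives a short, self-contained proof of Theorem 4.1 of Brown and Low (1996). That theorem says that, under the conditions just listed, a regression sample of size $n$ and a white noise with drift are asymptotically equivalent. Every procedure in either problem then has a counterpart in the other with nearly the same risk, uniformly over the parameter and over losses bounded by one.

Earlier treatments of this theorem and its relatives include:

1. The original proof. It passes through two intermediate experiments and uses a different tool at each of the three steps: a formula for the total variation distance between Gaussian processes, reduction by sufficiency, and the Hellinger distance between product measures. Mariucci (2014) adapts this route to jump diffusions.
2. The isometric argument of Reiß (2008, Section 2), for constant variance and white noise of constant intensity. It is the shortest earlier proof known to the author and the closest to this one. The sample is embedded in $L^2$ and padded with independent noise, and the total variation formula is then quoted from Carter (2006). Kroll (2025) relies on the same formula for regression on spheres. See also Rohde (2004) and Giné and Nickl (2016, Chapter 1).
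3. The reproducing kernel approach of Schmidt-Hieber (2014) and Dette and Kroll (2021), designed for dependent errors.

Two observations shorten the argument. The first is that the total variation bound need not be imported, or derived from a likelihood ratio on path space, because *it follows from the padding step with a sample of size one*. Of the two ingredients in Reiß's proof, only the elementary one remains. The second is that one should approximate $f/\sigma$ by a step function, and not the regression function $f$ itself. The sample then embeds exactly, whatever the standard deviation $\sigma$ and the design density. The general theorem thus needs no second comparison of experiments.

The contribution is this economy, and the pieces themselves are known. The step functions and the estimate by squared cell lengths come from Brown and Low. The padding is as in Reiß, and its explicit formula is the geostatisticians' conditioning by kriging, or Matheron's rule [see Chilès and Delfiner (2012)]. Reducing the distance between two normal shifts to one dimension is routine in Euclidean space; see, for example, Diakonikolas et al. (2017, Appendix B.1).

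Part 1 describes the two problems and proves the lemma together with its consequence for total variation. Part 2 proves the theorem, writes out the transformations and deduces Brown and Low's companion theorem for a random design. None of the cited results is used in the proofs.

## Part 1. Background

**1. Nonparametric regression.** Let $I=[\alpha,\beta]$ be a compact interval and let $\sigma:I\to(0,\infty)$ be continuous. Let $H$ be an absolutely continuous c.d.f. on $I$ whose density $h$ is positive almost everywhere, so that $H^{-1}$ is continuous on $[0,1]$. Both $\sigma$ and $H$ are known. The unknown function $f$ belongs to a class $\Theta$ of $H$-square-integrable functions. One observes

$$Y_i=f(x_i)+\sigma(x_i)\varepsilon_i,\qquad x_i=H^{-1}\Big(\frac{i}{n+1}\Big),\qquad i=1,\dots,n,\tag{1.1}$$

with independent standard normal $\varepsilon_i$.

Put $g=f/\sigma$. Observing (1.1) is the same as observing $U_i=Y_i/\sigma(x_i)$. These are independent $N(g(x_i),1)$ variables, and their joint law is denoted by $P_f$.

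The points $H^{-1}(i/n)$ cut $I$ into cells $J_1,\dots,J_n$, of lengths $\ell_1,\dots,\ell_n$. Each has $H$-measure $1/n$, and $x_i\in J_i$. For any function $v$, let $\bar v$ be the step function equal to $v(x_i)$ on $J_i$.

**2. White noise.** In the second problem one observes

$$dZ_t=f(t)\,dt+\frac{\lambda(t)}{\sqrt n}\,dB_t,\qquad \lambda^2=\frac{\sigma^2}{h},\qquad t\in I,\tag{2.1}$$

where $B_t$ is Brownian motion. Let $L^2_n$ be the Hilbert space with inner product $\langle\phi,\psi\rangle=n\int_I\phi\psi h\,dt$ and norm $\|\cdot\|$. With this scaling, the indicators of the cells are orthonormal.

For $a\in L_n^2$, let $Q_a$ be the law, on the product $\sigma$-field, of the Gaussian process indexed by $\phi\in L_n^2$ with mean $\langle a,\phi\rangle$ and covariance $\langle\phi,\psi\rangle$. Define

$$W(\phi)=\int_I\phi\,\frac{nh}{\sigma}\,dZ,\qquad \phi\in L_n^2.\tag{2.2}$$

By (2.1), $W$ has law $Q_g$.

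REMARK 2.1. The process $W$ only relabels the family of all integrals against $dZ$ that have finite variance. The assumptions allow $\int\lambda^2=\infty$; take $\sigma=1$ and $h(t)=2t$ on $[0,1]$. In that case this family is what is meant by observing (2.1).

Otherwise one may equally observe the continuous path $Z_t-Z_\alpha=W(\phi_t)$, where $\phi_t=1_{[\alpha,t]}\sigma/(nh)$. Indeed, the $\phi_t$ span a dense subspace, since $\langle\psi,\phi_t\rangle=\int_\alpha^t\psi\sigma$ vanishes for all $t$ only if $\psi=0$. Given $\phi$, choose $\psi_k$ in that span with $\sum_k\|\psi_k-\phi\|<\infty$. Since $E|W(\psi_k)-W(\phi)|\le(1+\|g\|)\|\psi_k-\phi\|$, the path gives $W(\phi)=\lim_k W(\psi_k)$ almost surely for every $f$.

**3. Statistical equivalence.** Le Cam's distance $\Delta$ between two problems with the same parameter space is the infimum of the $\epsilon$ with the following property. Each randomized procedure in either problem has a counterpart in the other whose risk differs by at most $\epsilon$, for all parameters and all losses with values in $[0,1]$ [see Le Cam (1986)]. Write $\Delta_n$ for the distance between the regression and white-noise problems. *Asymptotic equivalence* means that $\Delta_n\to0$.

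Let $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. If $0\le F\le1$, then $F=\int_0^1 1\{F>s\}\,ds$, and so

$$\Big|\int F\,dP-\int F\,dQ\Big|\le \mathrm{TV}(P,Q).\tag{3.1}$$

A *randomization* $K$ is a measurable function of the data and of independent noise, with neither the function nor the noise depending on the parameter. Write $KP$ for the law of its output when the data have law $P$. By (3.1), $\mathrm{TV}(KP,KQ)\le\mathrm{TV}(P,Q)$.

Suppose that, for every parameter, $K$ carries the law in one problem to within $\epsilon$ of the law in the other. By (3.1) again, the procedure "apply $K$, then $\delta$" has risk within $\epsilon$ of that of $\delta$. One such randomization in each direction therefore gives $\Delta\le\epsilon$.

The proof rests on the following lemma.

LEMMA 3.1. *Let $e_1,\dots,e_m$ be orthonormal in $L_n^2$, and let $\Pi$ be the orthogonal projection onto their span. Given $u\in\mathbb R^m$, draw $V\sim Q_0$ independently and form the process*

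$$K(u)(\phi)=\sum_{i=1}^m u_i\langle e_i,\phi\rangle+V(\phi-\Pi\phi),\qquad\phi\in L_n^2.\tag{3.2}$$

*If the $u_i$ are independent $N(\theta_i,1)$ variables, then $K(u)$ has law $Q_a$ with $a=\sum_i\theta_ie_i$.*

PROOF. The process is Gaussian, with mean $\langle a,\phi\rangle$ and covariance

$$\langle\Pi\phi,\Pi\psi\rangle+\langle\phi-\Pi\phi,\psi-\Pi\psi\rangle=\langle\phi,\psi\rangle.\qquad\square$$

The case $m=1$ supplies the only distance estimate needed for the theorem.

LEMMA 3.2. *For all $a,b\in L_n^2$, $\mathrm{TV}(Q_a,Q_b)\le\|a-b\|/\sqrt{2\pi}$.*

PROOF. Assume $D=\|a-b\|>0$, and apply Lemma 3.1 with the single vector $e_1=(a-b)/D$. The randomization $u\mapsto K(u)+\langle b,\cdot\rangle$ carries $N(D,1)$ to $Q_a$ and $N(0,1)$ to $Q_b$. The two normal densities cross only at $D/2$, so

$$\mathrm{TV}(Q_a,Q_b)\le\mathrm{TV}\big(N(D,1),N(0,1)\big)=\int_{-D/2}^{D/2}\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds\le\frac{D}{\sqrt{2\pi}}.\qquad\square$$

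## Part 2. Equivalence results

**4. Deterministic $X$.** Let $H$ be as in Section 1. Assume that $\sigma$ is absolutely continuous and that, for finite constants $C_1$ and $B$,

$$|(\ln\sigma)'|\le C_1\quad\text{a.e. on }I,\tag{4.1}$$

$$|f(t)|\le B\quad\text{for all }t\in I,\ f\in\Theta,\tag{4.2}$$

$$\eta_n^2:=\sup_{f\in\Theta}\,n\int_I(f-\bar f)^2h\,dt\to0.\tag{4.3}$$

These are exactly the hypotheses of Brown and Low's Theorem 4.1. Put $M=\max_I(1/\sigma)$ and $r_n^2=\sum_i\ell_i^2$.

THEOREM 4.1. *Under* (4.1)–(4.3), *the regression problem* (1.1) *and the white-noise problem* (2.1) *are asymptotically equivalent. More precisely,*

$$\Delta_n\le\sup_{f\in\Theta}\frac{\|g-\bar g\|}{\sqrt{2\pi}}\le\frac{M(\eta_n+BC_1r_n)}{\sqrt{2\pi}}\to0.\tag{4.4}$$

PROOF. The functions $e_i=1_{J_i}$ are orthonormal, and $\bar g=\sum_ig(x_i)e_i$. Let $K$ be the randomization (3.2) for these functions, and let $T(W)=(W(e_1),\dots,W(e_n))$. Then $KP_f=Q_{\bar g}$ by Lemma 3.1, and $TQ_{\bar g}=P_f$ by the definition of $Q_{\bar g}$. Hence

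$$\max\{\mathrm{TV}(KP_f,Q_g),\ \mathrm{TV}(TQ_g,P_f)\}\le\mathrm{TV}(Q_g,Q_{\bar g}).$$

Lemma 3.2 now gives the first inequality in (4.4).

By (4.1), $|(1/\sigma)'|\le MC_1$ almost everywhere. For $t\in J_i$, therefore,

$$|g(t)-\bar g(t)|\le\frac{|f(t)-f(x_i)|}{\sigma(t)}+|f(x_i)|\,\Big|\frac1{\sigma(t)}-\frac1{\sigma(x_i)}\Big|\le M|f(t)-\bar f(t)|+MBC_1\ell_i.$$

Taking norms gives the second inequality, since $\|\sum_i\ell_ie_i\|=r_n$. Finally, $r_n^2\le(\beta-\alpha)\max_i\ell_i\to0$ because $H^{-1}$ is uniformly continuous. $\square$

In terms of the original data, the two maps give the following recipe for transferring procedures.

COROLLARY 4.1. *Assume* (4.1)–(4.3). *From the white noise $Z$, form*

$$Y_i^*=n\sigma(x_i)\int_{J_i}\frac h\sigma\,dZ,\qquad i=1,\dots,n.\tag{4.5}$$

*From the sample $Y$ and an independent copy $Z^0$ of* (2.1) *with zero drift, form*

$$dZ_t^*=dZ_t^0+\sigma(t)\Big(\frac{Y_i}{\sigma(x_i)}-n\int_{J_i}\frac h\sigma\,dZ^0\Big)\,dt,\qquad t\in J_i.\tag{4.6}$$

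*Using $Y^*$ in place of $Y$, or $Z^*$ in place of $Z$, changes the risk of any procedure by at most the bound in* (4.4), *for every $f\in\Theta$ and every loss with values in $[0,1]$.*

PROOF. Formula (4.5) is $Y_i^*=\sigma(x_i)W(e_i)$. Let $V$ be obtained from $Z^0$ by (2.2). Substituting (4.6) into (2.2) gives $V(\phi)+\sum_i(U_i-V(e_i))\langle e_i,\phi\rangle$, which equals $K(U)(\phi)$ almost surely. Note that $Z^*$ is a continuous path whenever $Z^0$ is. $\square$

TECHNICAL NOTE. One further estimate, not needed above, shows that (4.2) can be dropped altogether. Let $\tau_i=1/\|1_{J_i}/\sigma\|$. The functions $e_i'=\tau_i1_{J_i}/\sigma$ are orthonormal, and $\bar f/\sigma=\sum_i(f(x_i)/\tau_i)e_i'$. Consider the regression problem with standard deviations $\tau_i$ in place of $\sigma(x_i)$. The first paragraph of the proof of Theorem 4.1, applied to the $e_i'$, places it within $\sup_f\|(f-\bar f)/\sigma\|/\sqrt{2\pi}$ of (2.1).

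Since $\tau_i^{-2}$ is an average of $\sigma^{-2}$ over $J_i$, the numbers $\rho_i=\ln(\tau_i/\sigma(x_i))$ satisfy $|\rho_i|\le C_1\ell_i$. The densities $p$ and $q$ of the two regression samples have

$$A:=\int\sqrt{pq}=\prod_i(\cosh\rho_i)^{-1/2}\ge\exp\Big(-\frac14\sum_i\rho_i^2\Big).$$

By the Cauchy–Schwarz inequality, $\frac12\int|p-q|\le(1-A^2)^{1/2}\le C_1r_n/\sqrt2$. Thus (4.1) alone gives

$$\Delta_n\le\sup_{f\in\Theta}\frac{\|(f-\bar f)/\sigma\|}{\sqrt{2\pi}}+\frac{C_1r_n}{\sqrt2},\tag{4.7}$$

and this tends to zero under (4.3). Reiß (2008, Theorem 3.1) makes a similar choice between perturbing the mean and perturbing the covariance.

The bound (4.7) holds for each $n$, so $I$ and $H$ may vary with $n$ provided its right side tends to zero. This includes the growing intervals of Brown and Low's Corollary 4.2.

**5. Random $X$.** Now let the design points $X_1,\dots,X_n$ be drawn independently from $H$. Denote their ordered values by $X_{(i)}$, with $X_{(0)}=\alpha$ and $X_{(n+1)}=\beta$. These are almost surely distinct. Let $\tilde H$ be the piecewise linear c.d.f. with $\tilde H(X_{(i)})=i/(n+1)$. A tilde marks any quantity computed from $\tilde H$ in place of $H$.

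The corresponding white-noise problem is to observe the design together with the process (2.1), where now $\lambda^2=\sigma^2/\tilde h$. Condition (4.3) is replaced by

$$\tilde\eta_n\to0\quad\text{in probability}.\tag{5.1}$$

Probabilities and expectations are outer ones if $\tilde\eta_n$ is not measurable. Since $\sigma$ is bounded away from $0$ and $\infty$, this is equivalent to condition (5.2) of Brown and Low, and the next result is their Theorem 5.1.

THEOREM 5.1. *Under* (4.1), (4.2) *and* (5.1), *the regression problem with random design is asymptotically equivalent to the white-noise problem just described.*

PROOF. Given the design, the ordered sample follows (1.1) with $\tilde H$ in place of $H$. Keep the design and apply (4.5) or (4.6). These maps are jointly measurable in the design and the data. Indeed, the integrands involved, including the one defining $Z^0$, have bounded variation, so the integrals are pathwise Stieltjes integrals. Averaging the conditional total variation bounds over the design gives

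$$\Delta_n\le E\min\{1,\ M(\tilde\eta_n+BC_1\tilde r_n)\}.$$

The cell $\tilde J_i$ lies in $[X_{(i-1)},X_{(i+1)}]$, so $\tilde r_n^2\le2(\beta-\alpha)\max_i(X_{(i)}-X_{(i-1)})$. The largest spacing tends to zero in probability, because every subinterval of $I$ has positive $H$-measure. Together with (5.1), this gives $\Delta_n\to0$. $\square$

REMARK 5.1. The noise level in Theorem 5.1 depends on the observed design. Equivalence with a white noise that does not depend on it is a different result, due to Brown, Cai, Low and Zhang (2002), and is not reproved here.
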